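# Ignore Drift, Shrink Slowly: Sharp Partition Thresholds for Driftless Control of Two Classes of Underactuated Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The driftless controller of Padmanabhan and Ornik steers a fully actuated system by re-planning on intervals of length $h_n=t^*/n$. We ask how quickly the intervals may shrink when there are fewer inputs than states. First, we consider zero-state observable nonlinear systems with a passivity-type energy balance and no damping in the unactuated directions. Let the inputs be projected onto the constraint set, and let $h_n$ decrease to zero from a sufficiently small first value. We prove that the target equilibrium attracts a prescribed energy sublevel set, from every partition instant, if and only if $\sum h_n^2=\infty$. Next, we show that the original controller misses the target from almost every initial state, for every $t^*$, on the van der Pol oscillator and on a two-link manipulator with the input matrix frozen at the target. Finally, for linear systems whose zeros are stable except for simple imaginary ones, we show that either no shrinking partition works or the exact condition is $\sum h_n^p=\infty$ for an integer $p\ge2$. Every such $p$ occurs.

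*Key words:* Nonlinear control, constrained systems, underactuated systems, sampled-data control.

## 1 Introduction

Padmanabhan and Ornik [1] propose to control a nonlinear system without using its drift. They freeze the input matrix, divide time into successively shorter intervals, and apply on each interval the input that would take the frozen driftless model to the target. Their analysis needs the frozen matrix to have full row rank. Their simulations go further, and they report that the target is also reached for two underactuated systems. The finite-horizon sequel [2] keeps the rank assumption and leaves its removal for future work.

In this paper, we ask which partitions work without that assumption. Under full actuation, short intervals help because they leave the drift less time to act. Under partial actuation, the drift is what carries the unactuated error into directions where it can be removed. Re-planning too often interrupts this transfer. For two classes of systems, we find the exact rate of shrinking at which convergence is lost.

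### 1.1 Related Work

The closest earlier result concerns overdamping. For $\ddot q+a(t)\dot q+q=0$ with $a$ bounded below by a positive constant, Smith [3] characterized asymptotic stability, which fails if $a$ grows too quickly. Hatvani, Krisztin and Totik [4] expressed the criterion as a series. If $a=1/h_n$ on the $n$th interval, their series is precisely $\sum h_n^2$. Nonlinear second-order systems are treated in [5, 6], and an invariance argument of the kind we use appears in [5]. In these works the damping acts on the current velocity, so energy cannot increase. Here the input is held and saturated, energy can increase, and the system need not be of second order.

Passive systems are classically stabilized by output damping [7, 8]. High-gain control with decreasing sampling periods is studied in [9] for minimum-phase systems, a hypothesis that fails in both of our classes. The projected law used below has the form found in implicit sliding mode control [10], where the sampling period is constant along a trajectory. Our one-step estimate adapts the positivity inequalities for odd monotone nonlinearities in [11, 12].

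### 1.2 Contributions

Theorem 1 establishes the threshold $\sum h_n^2=\infty$ for the nonlinear systems of Assumption 1 under projected inputs. It allows any dimension, a drift larger than the available input, and an inaccurate frozen matrix. The harmonic partition of [1] is on the failing side of this threshold. Theorem 2 shows that, under analyticity and nondegeneracy conditions, the unmodified controller then fails from almost every initial state.

Theorems 3 and 4 drop the energy balance and treat linear systems whose zeros are stable except for simple imaginary ones. The exponent $2$ is then the first member of an infinite hierarchy. No power law $h_n=t^*n^{-\alpha}$ works for all of these systems that admit a successful shrinking partition, whereas $h_n=t^*/\log(n+1)$ does.

Sections 2 and 3 state the problem and the controller. Section 4 contains the nonlinear results and Section 5 the linear ones. Section 6 gives examples, and Section 7 discusses limitations.

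## 2 Problem Formulation

Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^N,\quad u\in\mathbb R^m,\quad m<N,\tag{1}$$
with $f,g$ smooth and $f(0)=0$. The target is the origin, and the input constraint is $u\in U:=[-1,1]^m$. Fix an $N\times m$ matrix $g_0$ of rank $m$, and put $C=g_0^\dagger$ and $y=Cx$. In [1], $g_0$ is the value of $g$ at the initial state.

A *partition* is a sequence $0=t_0<t_1<\cdots$ tending to infinity. Write $h_n=t_n-t_{n-1}$, $x_n=x(t_n)$ and $y_n=Cx_n$. The partition is *shrinking* if $h_n$ is nonincreasing and tends to zero. The controller of [1] applies
$$u_n=-y_{n-1}/h_n\quad\text{on }[t_{n-1},t_n).\tag{2}$$

**Problem 1.** Call a partition *successful* on a set $\mathcal X_0$ if every closed-loop solution that starts in $\mathcal X_0$, at any instant $t_a$, converges to the origin. Determine the successful shrinking partitions.

In Section 4, we replace full actuation by the following assumption.

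**Assumption 1.** There are a smooth function $V$, a number $\bar v>0$ and a symmetric matrix $W\succ0$ with the following properties.

(a) The component $\Omega$ of $\{V\le\bar v\}$ containing the origin is compact. Further, $V(0)=0$, $V>0$ on $\Omega\setminus\{0\}$, and $\nabla^2V(0)\succ0$.

(b) On $\Omega$, we have $g^\top\nabla V=Wy$. Thus, with $\ell=\nabla V^\top f$,
$$\dot V=\ell(x)+y^\top Wu.\tag{3}$$
Moreover, for some $c>0$ and $\nu\in[0,1)$,
$$|\ell(x)|\le c\,y^\top Wy,\qquad \ell(x)\le\nu\,\sigma(y),\qquad \sigma(y):=\max_{u\in U}y^\top Wu.\tag{4}$$

(c) The only solution of $\dot x=f(x)$ that stays in $\Omega\cap\ker C$ for all $t\ge0$ is zero.

The first inequality in (4) says that the drift conserves energy when $y=0$. The second says that admissible inputs can remove energy faster than the drift supplies it. Both hold for lossless systems, where $\ell=0$.

On $\mathbb R^m$ we use the inner product $\langle a,b\rangle=a^\top Wb$ and its norm $|\cdot|$. On $\mathbb R^N$, $|\cdot|$ is the Euclidean norm. The letters $k\le1\le K$ denote positive constants that may change from line to line. They do not depend on the partition or the solution.

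## 3 Method

Let $\Pi$ be the nearest-point projection onto $U$ in the norm $|\cdot|$. To enforce the constraint, we apply
$$u_n=-\Pi(y_{n-1}/h_n)\quad\text{on }[t_{n-1},t_n).\tag{5}$$
This agrees with (2) whenever (2) is admissible. If $W$ is diagonal, $\Pi$ is componentwise saturation.

Let $A=Df(0)$, $B=g(0)$ and $\Gamma=CB$. Differentiating $g^\top\nabla V=WCx$ at the origin gives $B^\top\nabla^2V(0)=WC$. Hence $B$ has rank $m$ and $W\Gamma=B^\top\nabla^2V(0)B\succ0$. So $\Gamma$ is self-adjoint and positive definite for $\langle\cdot,\cdot\rangle$, and
$$\dot y=\Gamma u+O(|x|)\qquad(x\in\Omega,\ u\in U).\tag{6}$$
Define the norm $|y|_*=\langle y,\Gamma^{-1}y\rangle^{1/2}$, and let $\gamma$ be the operator norm of $I-\Gamma$ for $|\cdot|$. If $g_0=g(0)$, then $\gamma=0$.

Let $F_h$ be the map taking $x_{n-1}$ to $x_n$ under (2) when $h_n=h$. Its derivative at the origin is
$$\Lambda(h)=e^{Ah}-\frac1h\int_0^he^{A\tau}d\tau\,BC.\tag{7}$$

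An informal calculation suggests the answer to Problem 1. If $Cg\equiv I$ and $h_n$ varies slowly, then (2) gives $y\approx h_nCf$ and $u\approx-Cf$. By (3), the $n$th interval removes about $h_n^2|Cf|^2$ of energy. The next section proves that this order is decisive.

## 4 Convergence and Boundedness Properties

We begin with two lemmas, both for the law (5) under Assumption 1. Define
$$\Phi_h(y)=\max_{q\in hU}\big(\langle q,y\rangle-\tfrac12|q|^2\big).$$
The maximizer is $h\Pi(y/h)$. For $0<h'\le h$,
$$\max\{0,\,h\sigma(y)-Kh^2\}\le\Phi_h(y)\le h\sigma(y),\qquad \Phi_h(y)-\Phi_{h'}(y)\le(h-h')\sigma(y).\tag{8}$$
The last inequality follows by multiplying the maximizer by $h'/h$.

While $x\in\Omega$, both $\dot y$ and $\ddot y$ are bounded by $K$ inside each interval. Since $-h_n\langle u_n,y_{n-1}\rangle\ge\Phi_{h_n}(y_{n-1})$, (8) gives
$$\langle y(t),u_n\rangle\le-\sigma(y(t))+Kh_n\quad\text{on }[t_{n-1},t_n].\tag{9}$$

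**Lemma 1.** *There is a constant $L>0$ with the following property. For a shrinking partition, set*
$$E_n=V(x_n)-\tfrac12\Phi_{h_{n+1}}(y_n)+Lh_{n+1},$$
$$d_n=h_n^2\big(|u_n+u_{n+1}|^2+|y_n|^2\big)+h_n-h_{n+1}.$$
*If $h_n\le1$ and $x(t)\in\Omega$ on $[t_{n-1},t_n]$, then*
$$E_n-E_{n-1}\le-kd_n+Kh_n^3.\tag{10}$$
*Also, $|E_n-V(x_n)|\le Kh_{n+1}$ whenever $x_n\in\Omega$.*

*Proof.* The last claim follows from (8). Write $h=h_n$, $h'=h_{n+1}$ and $q=-hu_n$, and put
$$D=\Phi_h(y_n)+\langle q,y_n\rangle+\tfrac12|q|^2.$$
The point $q$ is the maximizer for $\Phi_h(y_{n-1})$, so
$$\langle q,y_{n-1}+y_n\rangle=\Phi_h(y_{n-1})-\Phi_h(y_n)+D.$$
The trapezoidal rule gives $\int y\,dt=\frac h2(y_{n-1}+y_n)+O(h^3)$, with integrals taken over $[t_{n-1},t_n]$. Integrating (3), we obtain
$$\big[V(x_n)-\tfrac12\Phi_h(y_n)\big]-\big[V(x_{n-1})-\tfrac12\Phi_h(y_{n-1})\big]=\int\ell\,dt-\tfrac12D+O(h^3).\tag{11}$$
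We claim that
$$\int\ell\,dt-\tfrac12D\le-kh^2\big(|u_n+u_{n+1}|^2+|y_n|^2\big)+K(h-h')+Kh^3.\tag{12}$$

By (8) and (9), $D\ge2h\sigma(y_n)-Kh^2$. By (4), $\int\ell\,dt\le\nu h\sigma(y_n)+Kh^2$. Since $\nu<1$, there is a constant $R$ such that the left side of (12) is at most $-h^2$ whenever $\sigma(y_n)\ge Rh$. As $u_n$, $u_{n+1}$ and $y_n$ are bounded, (12) holds in this case.

Suppose instead that $\sigma(y_n)<Rh$. Then $|y|\le Kh$ throughout the interval, so both $\int\ell\,dt$ and $h^2|y_n|^2$ are $O(h^3)$. By symmetry of $U$, we have $-q\in hU$, and $D$ is the amount by which $-q$ falls short of the maximum defining $\Phi_h(y_n)$. Strong concavity therefore gives
$$D\ge\tfrac12h^2|u_n-\Pi(y_n/h)|^2.$$
Moreover,
$$h\,|\Pi(y_n/h)-\Pi(y_n/h')|\le K(h-h').$$
For $h'\ge h/2$, this follows from nonexpansiveness of $\Pi$ and $|y_n|\le Kh$. For $h'<h/2$, it follows from boundedness of $\Pi$. Hence $h^2|u_n+u_{n+1}|^2\le4D+K(h-h')$, which proves (12).

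Finally, replacing $\Phi_h(y_n)$ by $\Phi_{h'}(y_n)$ in (11) costs at most $K(h-h')$, by (8). A sufficiently large $L$ gives (10). ∎

A single $d_n$ may be too small to dominate the error in (10). The next lemma shows that this cannot persist. A *$T$-window* is an interval $[t_a,t_b]$ in which $b$ is the first index with $t_b\ge t_a+T$.

**Lemma 2.** *For each $\varepsilon>0$ there is an integer $T\ge2$ with the following property. For any shrinking partition, if a solution stays in $\Omega$ on a $T$-window $[t_a,t_b]$, with $V(x_a)\ge\varepsilon$ and $h_{a+1}\le1/T$, then*
$$\sum_{n=a+1}^bd_n\ge h_{a+1}/T.$$

*Proof.* Otherwise there is a counterexample $(x^T,u^T)$ for every $T\ge2$. Shift time so that each window starts at zero. In each counterexample, $h_{a+1}-h_{b+1}\le h_{a+1}/2$. Thus $h_n\ge h_{a+1}/2$ in the window, and
$$\sum_{n=a+1}^bh_n\big(|u_n+u_{n+1}|^2+|y_n|^2\big)\le2/T.\tag{13}$$
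The functions $x^T$ are uniformly Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to some $x^\infty:[0,\infty)\to\Omega$. We have $V(x^\infty(0))\ge\varepsilon$, and (13) gives $Cx^\infty\equiv0$.

Since $h_n$ is monotone, summation by parts gives, for $j\le b$,
$$2\sum_{n=a+1}^jh_nu_n=\sum_{n=a+1}^jh_n(u_n+u_{n+1})+O(h_{a+1}).$$
By (13) and the Cauchy–Schwarz inequality, $\int_0^tu^T\to0$ for each fixed $t$. The bounded inputs $u^T$ therefore converge weakly to zero on bounded intervals. Passing to the limit in the integral form of (1) gives $\dot x^\infty=f(x^\infty)$. This contradicts Assumption 1(c). ∎

We can now answer Problem 1 for this class.

**Theorem 1 (Boundedness and Partition Threshold).** *Let Assumption 1 hold, let $0<v_0<\bar v$, and put $\mathcal X_0=\{x\in\Omega:V(x)\le v_0\}$. There is $\bar h>0$ such that the following holds for the law (5) and every shrinking partition.*

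*(i) If $h_1\le\bar h$, every solution starting in $\mathcal X_0$ at any instant $t_a$ stays in $\Omega$.*

*(ii) If $\sum h_n^2=\infty$, every solution that stays in $\Omega$ converges to the origin.*

*(iii) If $\sum h_n^2<\infty$, then for all large $a$, the solutions starting at $t_a$ from some nonempty open subset of $\mathcal X_0$ stay bounded away from the origin.*

*In particular, a shrinking partition with $h_1\le\bar h$ is successful on $\mathcal X_0$ if and only if $\sum h_n^2=\infty$.*

*Proof.* *Part 1: Boundedness.* Fix $\varepsilon>0$ and take $T$ from Lemma 2. With $k,K$ as in (10), choose $\delta\le1/T$ so that $K(T+1)\delta\le k/(2T)$. Suppose $h_{a+1}\le\delta$, and divide $[t_a,\infty)$ into consecutive $T$-windows with starting indices $a=a_0<a_1<\cdots$. The following estimates hold as long as the solution stays in $\Omega$.

Each window has length at most $T+1$. The error terms of (10) in window $j$ therefore total at most $kh_{a_j+1}/(2T)$. In particular, $E_n\le E_{a_j}+h_{a_j+1}$ throughout that window. If $V(x_{a_j})\ge\varepsilon$, Lemma 2 also gives
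$$E_{a_{j+1}}\le E_{a_j}-\frac{k}{2T}h_{a_j+1}.\tag{14}$$
Otherwise, $E_{a_{j+1}}\le\varepsilon+Kh_{a_j+1}$. Induction on $j$, together with boundedness of $\dot V$, yields
$$V(x(t))\le\max\{V(x_a),\varepsilon\}+Kh_{a+1}\qquad(t\ge t_a),\tag{15}$$
with $K$ independent of $\varepsilon$.

Take $\varepsilon=v_0$, and choose $\bar h\le\delta$ with $K\bar h<\bar v-v_0$. A solution cannot leave $\Omega$ without $V$ reaching $\bar v$, and (15) excludes this. This proves (i).

*Part 2: Convergence.* Let $\varepsilon>0$ be arbitrary, and take $a$ with $h_{a+1}\le\delta$. Then
$$\sum_jh_{a_j+1}\ge\frac1{T+1}\sum_{n>a}h_n^2=\infty.$$
Since $E_n$ is bounded below, (14) cannot hold for all large $j$. Hence $V(x_{a_j})<\varepsilon$ infinitely often. Applying (15) from these indices gives $\limsup_{t\to\infty}V(x(t))\le\varepsilon$. This proves (ii).

*Part 3: Failure.* By (6) and (9), there is $v_1\in(0,v_0]$ such that, while $V\le v_1$,
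$$\frac d{dt}\tfrac12|y|_*^2=\langle y,u_n\rangle+O(|x||y|)\le-\tfrac12\sigma(y)+Kh_n.$$
Also, $|\dot V|\le K\sigma(y)$ by (3) and (4). Integrating both inequalities shows that, while $V\le v_1$,
$$|V(x(t))-V(x_a)|\le K\Big(|y_a|^2+\sum_{n>a}h_n^2\Big).$$
Since $m<N$, some point of $\Omega\cap\ker C$ has $V=v_1/2$. For $x_a$ near this point and $a$ large, the last estimate keeps $V$ in $[v_1/4,3v_1/4]$ for all time. ∎

Theorem 1 places no bound on $\gamma$. When $\gamma<1$ and the intervals vary slowly, the projection is needed only during a transient.

**Corollary 1 (Removing the Projection).** *Let Assumption 1 hold with $\gamma<1$, and consider a shrinking partition with $\sum h_n^2=\infty$.*

*(i) If $h_{n+1}/h_n\to1$, then along every solution of (5) that stays in $\Omega$, we have $u_n\to0$, and (5) eventually coincides with (2).*

*(ii) Suppose $h_n/h_{n+1}\le r$ for all $n$, where $r\gamma<1$. If $h_1$ is sufficiently small, depending on $r$, then (2) satisfies the constraint and gives $x(t)\to0$ for all $x_0$ near the origin.*

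*Proof.* (i) For $q=h\Pi(y/h)$, we have $|q|^2\le\langle y,q\rangle$, and hence
$$|y-\Gamma q|_*^2\le|y|_*^2-(1-\gamma)\langle y,q\rangle.$$
Testing the definition of $\Phi_h$ with a small multiple of $y$ gives $\langle y,q\rangle\ge\Phi_h(y)\ge k|y|\min\{|y|,h\}$. Since $x(t)\to0$, (6) now implies
$$|y_n|_*\le|y_{n-1}|_*-k\min\{|y_{n-1}|_*,h_n\}+o(h_n).$$
Fix $\varepsilon\in(0,1)$ and put $e_n=\max\{|y_n|_*-\varepsilon h_{n+1},0\}$. Using $h_n-h_{n+1}=o(h_n)$, we get $e_n\le\max\{e_{n-1}-k\varepsilon h_n/2,0\}$ for large $n$. As $\sum h_n=\infty$, eventually $e_n=0$. Thus $y_n/h_{n+1}\to0$.

(ii) Apply (5). By (15), $X=\sup_t|x(t)|$ is as small as desired when $h_1$ and $x_0$ are small. If the projection is inactive at step $n$, (6) gives
$$|y_n|/h_{n+1}\le r\gamma\,|y_{n-1}|/h_n+rKX.$$
For small $X$ and $|y_0|/h_1$, induction shows that it is never active. Theorem 1 gives convergence. ∎

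Theorem 1(iii) concerns solutions that start late. One might hope that a few long initial intervals, obtained by tuning $t^*$, would restore convergence. The next result excludes this for the original controller.

**Theorem 2 (Failure from Almost Every State).** *Let Assumption 1(a), (b) hold with $\gamma<1$. Suppose that $f,g$ are real analytic and that (1) is forward complete under constant inputs. Consider any partition with $\sum h_n^2<\infty$ and $\det\Lambda(h_n)\ne0$ for all $n$. Then the set of $x_0\in\mathbb R^N$ for which (2) gives $x_n\to0$ has Lebesgue measure zero.*

*Proof.* *Part 1: Local estimates.* We have $F_h(x)=\xi(1)$, where
$$\xi'=hf(\xi)-g(\xi)Cx,\qquad\xi(0)=x.$$
Thus $F_h(x)$ is smooth in $(h,x)$ near $(0,0)$. Write $x=z+B\Gamma^{-1}y$ with $z\in\ker C$. In these coordinates, $DF_0(0)=\operatorname{diag}(I,I-\Gamma)$.

Fix $\eta>0$ with $\gamma+\eta<1-\eta$, and take a small ball $\mathcal B$ about the origin. For small $h$, the difference $(\delta z,\delta y)$ of two points of $\mathcal B$ and the difference $(\delta z^+,\delta y^+)$ of their images satisfy
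$$|\delta y|\le|\delta z|\ \Rightarrow\ |\delta y^+|\le(1-\eta)|\delta z|\le|\delta z^+|,\tag{16}$$
$$|\delta z|\le|\delta y|\ \Rightarrow\ |\delta y^+|\le(\gamma+\eta)|\delta y|.\tag{17}$$
Since $F_h(0)=0$, these also apply to a single point.

The equation for $\xi$ gives $C\xi(\tau)=(I-\tau\Gamma)y+O(|x||y|+h|x|)$. After shrinking $\mathcal B$, this and (3), (4) give, for $x_{n-1}\in\mathcal B$ and large $n$,
$$|y_n|\le(\gamma+\eta)|y_{n-1}|+Kh_n|x_{n-1}|,\qquad |V(x_n)-V(x_{n-1})|\le K\big(|y_{n-1}|^2+h_n^2|x_{n-1}|^2\big).\tag{18}$$

*Part 2: Convergent solutions lie on a graph.* For large $a$, let $Z_a$ be the set of states $x_a$ for which $x_n\in\mathcal B$ for all $n\ge a$ and $x_n\to0$.

Suppose such a solution has $|y_j|\le|z_j|$ and $z_j\neq0$ for some $j\ge a$. By (16), the same holds at all later indices. By (16) and (18), the ratios $w_n=|y_n|/|z_n|$ satisfy
$$w_n\le\frac{\gamma+\eta}{1-\eta}\,w_{n-1}+Kh_n.$$
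Hence $\sum w_n^2<\infty$. Since $V$ is comparable to $|x|^2$ on $\mathcal B$, (18) also gives
$$V(x_n)\ge\big(1-K(w_{n-1}^2+h_n^2)\big)V(x_{n-1}).$$
All of these values of $V$ are positive, so $\liminf V(x_n)>0$, a contradiction.

Every solution from $Z_a$ therefore has $|z_n|\le|y_n|$ for all $n\ge a$. By (17), it is $O((\gamma+\eta)^n)$. If two distinct points of $Z_a$ had $|\delta y|\le|\delta z|$, then (16) would keep their solutions at least a positive multiple of $(1-\eta)^n$ apart, which is impossible. Thus $Z_a$ is a Lipschitz graph over a subset of $\mathbb R^m$, and has measure zero.

*Part 3: Returning to the initial time.* The map $F_{h_a}\circ\cdots\circ F_{h_1}$ is real analytic on $\mathbb R^N$. Its Jacobian determinant is nonzero at the origin, and hence almost everywhere. Outside a null set it is a local diffeomorphism, so the preimage of $Z_a$ is null. Every convergent initial state belongs to one of these countably many preimages. ∎

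**Remark 1.** The proof does not use $t_n\to\infty$. It therefore also covers partitions of a finite horizon, including the geometric ones suggested in [1], whose lengths are always square summable.

## 5 Higher-Order Thresholds

We now drop Assumption 1 and apply (2) to $\dot x=Ax+Bu$ with $g_0=B$. Then $x_n=\Lambda(h_n)x_{n-1}$. The *zeros* of the system are the eigenvalues of $A_0=(I-BC)A|_{\ker C}$.

**Assumption 2.** All zeros have nonpositive real part. At least one lies on the imaginary axis, and all such zeros are simple.

**Theorem 3 (Integer Thresholds).** *Under Assumption 2, the spectral radius $\rho(h)$ of $\Lambda(h)$ either equals $1$ for all small $h>0$, in which case we set $\kappa=0$, or satisfies*
$$\log\rho(h)=-\kappa h^p+O(h^{p+1})$$
*for some $\kappa\ne0$ and integer $p\ge2$. A shrinking partition is successful on $\mathbb R^N$ if and only if $\kappa>0$ and $\sum h_n^p=\infty$.*

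*Proof.* The matrix $\Lambda(h)$ is analytic at $h=0$, and $\Lambda(0)=I-BC$ is a projection. Disjoint groups of eigenvalues of an analytic matrix can be separated locally by an analytic similarity [13, Ch. II]. Separating the eigenvalues near $0$ from those near $1$ gives two blocks, $O(h)$ and $I+h(A_0+O(h))$. Applying the same fact to $A_0+O(h)$, we obtain an analytic invertible $S(h)$ with
$$S(h)^{-1}\Lambda(h)S(h)=J(h)=\operatorname{diag}\big(\lambda_1(h),\dots,\lambda_r(h),J_s(h)\big).$$
The scalars $\lambda_j$ correspond to the imaginary zeros, so $|\lambda_j(h)|=1+O(h^2)$. A Lyapunov norm for the stable part of $A_0$ gives $\|J_s(h)\|\le1-kh$. We use the maximum of the block norms.

The analytic functions $\log|\lambda_j(h)|$ are totally ordered for small $h>0$. After relabelling, $\|J(h)\|=|\lambda_1(h)|=\rho(h)$ for such $h$. This proves the expansion.

Write $S(h_{n+1})^{-1}S(h_n)=I+R_n$. Monotonicity gives $\sum_{n>a}\|R_n\|\le Kh_{a+1}$. For large $a$, the product of $J(h_j)/\rho(h_j)$ over $a<j\le n$ has norm one. Inserting the factors $I+R_j$ changes it by at most $e^{Kh_{a+1}}-1\le1/2$. Hence
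$$k\prod_{j=a+1}^n\rho(h_j)\le\|\Lambda(h_n)\cdots\Lambda(h_{a+1})\|\le K\prod_{j=a+1}^n\rho(h_j).$$
The scalar product tends to zero exactly under the stated conditions. Finally, $|x(t)|\le K|x_{n-1}|$ on $[t_{n-1},t_n]$ once $h_n\le1$. ∎

**Remark 2.** Since $C\Lambda(h)=O(h)$, we have $\|u_{n+1}\|_\infty\le K(h_n/h_{n+1})|x_{n-1}|$ once $h_n\le1$. A successful partition with bounded ratios $h_n/h_{n+1}$ thus also respects the constraint for all small $x_0$.

**Theorem 4 (Every Exponent Occurs).** *For each integer $p\ge2$, there is a single-input system with $N=3p+3$, satisfying Assumption 2, for which a shrinking partition is successful on $\mathbb R^N$ if and only if $\sum h_n^p=\infty$.*

*Proof.* *Part 1: Construction.* Put
$$\psi(w)=\Big(\frac w{1-e^{-w}}\Big)^2=1+w+O(w^2),\qquad\chi(h)=i+ih-h^{p-1}.$$
Since $\chi'(0)\ne0$, the identity
$$G_*(\chi(h))=\frac{1-\psi(h\chi(h))}{\chi(h)}=-h+O(h^2)$$
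defines an analytic function $G_*$ near $i$, with a simple zero at $i$.

Let $\mathsf n(s)=(s^2+1)(s+1)^{3p}$. Then $\mathsf n/G_*$ is analytic and nonzero at $i$. Hermite interpolation at $\pm i$ gives a real polynomial $\mathsf e$ of degree at most $2p-1$ with
$$s\,\mathsf n+\mathsf e=\mathsf n/G_*+O((s-i)^p).$$
The function $G=\mathsf n/(s\,\mathsf n+\mathsf e)$ then satisfies
$$G-G_*=O((s-i)^{p+1})\ \text{ near }i,\qquad G-1/s=O(s^{-p-1})\ \text{ near }\infty.\tag{19}$$

Realize $G(s)=C(sI-A)^{-1}B$ in controllable canonical form of order $3p+3$. Since $CB=1$, a change of basis gives $B=e_N$ and $C=e_N^\top=B^\dagger$. Cramer's rule gives $\det(sI-A_0)=\mathsf n(s)$, so Assumption 2 holds.

*Part 2: The critical eigenvalue.* Let $e^{h\mu(h)}$, with $\mu(0)=i$, be the eigenvalue of $\Lambda(h)$ associated with the zero $i$. For small $h>0$, it is not an eigenvalue of $e^{Ah}$. By (7), $s=\mu(h)$ therefore solves $h+G_h(s)=0$, where
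$$G_h(s)=C(e^{sh}I-e^{Ah})^{-1}\int_0^he^{A\tau}d\tau\,B=\frac{1-e^{-sh}}h\sum_{j\in\mathbb Z}\frac{G(s+2\pi ij/h)}{s+2\pi ij/h}.$$
The second equality is the standard zero-order-hold formula [14].

Split $G=1/s+(G-1/s)$. The first part contributes $h/(e^{sh}-1)$. By (19), the terms $j\ne0$ of the second part contribute $O(h^{p+2})$, uniformly for $s$ near $i$. Multiplying $h+G_h(s)=0$ by $s^2h/(1-e^{-sh})$ gives
$$H(\mu(h),h)=O(h^{p+2}),\qquad H(s,h):=\psi(sh)+sG(s)-1.$$
The definition of $G_*$ and (19) give $H(\chi(h),h)=O(h^{p+1})$. Since $\partial_sH(i,0)=iG'(i)\ne0$, it follows that $\mu(h)=\chi(h)+O(h^{p+1})$.

The only other critical eigenvalue is the complex conjugate. Hence
$$\log\rho(h)=h\operatorname{Re}\mu(h)=-h^p+O(h^{p+2}),$$
and Theorem 3 applies. ∎

The last two theorems immediately give the following.

**Corollary 2 (Drift-Independent Partitions).** *A shrinking partition is successful for every system satisfying Assumption 2 with $\kappa>0$ if and only if $\sum h_n^p=\infty$ for every integer $p\geq2$. This holds for $h_n=t^*/\log(n+1)$ and fails for every power law $h_n=t^*n^{-\alpha}$ with $0<\alpha\le1$.*

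## 6 Examples

The first two examples are taken from [1]. To check the determinant condition of Theorem 2, we use the following consequence of (7):
$$\det\Lambda(h)=\det(e^{Ah})\,\det\Big(I_m-\frac1h\int_0^hCe^{-A\tau}B\,d\tau\Big).\tag{20}$$

### 6.1 Example 1: Forced van der Pol oscillator

Let $\dot q=y$ and $\dot y=0.2(1-q^2)y-q+u$. Take $V=(q^2+y^2)/2$ and $W=1$, and let $\Omega$ be the disc of radius $4$. Then $\ell=0.2(1-q^2)y^2\le0.8|y|$ on $\Omega$. An unforced solution with $y\equiv0$ has $q\equiv0$, so Assumption 1 holds.

By Theorem 1, the law (5) with $h_n=t^*/\sqrt n$ and small $t^*$ converges from the entire disc of radius $3$. This disc contains the initial state used in [1].

Now consider (2) with $h_n=t^*/n$. Here $\gamma=0$, and $\dot V\le0.2y^2+yu$ gives forward completeness. Since $A+A^\top\succeq0$, the nonconstant analytic function $Ce^{-A\tau}B$ is at most one for $\tau\ge0$. Thus (20) is positive for every $h>0$. By Theorem 2, for every $t^*>0$, the controller of [1] fails to converge from almost every initial state.

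### 6.2 Example 2: Two-link robot manipulator

The manipulator of [1] has energy $V=\frac12\dot\theta^\top M(\theta)\dot\theta+P(\theta)$, where
$$P(\theta)=0.14a_g(1-\cos\theta_1)+0.2a_g\big(1-\cos(\theta_1+\theta_2)\big)$$
and $a_g$ is the gravitational acceleration. Its energy balance is $\dot V=\dot\theta^\top u$, which also gives forward completeness.

Freezing the inertia matrix at any value $M_0\succ0$ gives $y=M_0\dot\theta$. Thus (3) holds with $\ell=0$ and $W=M_0^{-1}$, which is a block of $g_0$. For $\bar v<0.28a_g$, the set $\Omega$ is compact and contains no equilibrium except the origin. Assumption 1 follows, and Theorem 1 applies however poorly $M_0$ approximates the true inertia.

The inertia depends only on $\theta_2$, which is initially zero in [1]. The matrix used there is therefore $g_0=g(0)$. With $g_0$ held at this value, (20) becomes
$$\det\Lambda(h)=\prod_{j=1}^2\Big(1-\frac{\sin\omega_jh}{\omega_jh}\Big)>0,$$
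where $\omega_j^2$ are the eigenvalues of $M_0^{-1}\nabla^2P(0)$. Under (2), the harmonic partition again fails from almost every initial state, for every $t^*$.

### 6.3 Example 3: Nonlinear chain with one actuator

Join $r$ unit masses in a chain attached to a wall at $q_0=0$, and apply a force to the last mass. Let each spring have a smooth potential $\phi$ with $\phi(0)=\phi'(0)=0$ and $\phi''>0$. The energy
$$V=\sum_{j=1}^r\Big(\tfrac12\dot q_j^2+\phi(q_j-q_{j-1})\Big)$$
is proper, and $\dot V=yu$ with $y=\dot q_r$.

If $y\equiv0$ and $u\equiv0$, the last equation of motion gives $q_{r-1}=q_r$. Continuing toward the wall gives $q_j=0$ for all $j$. Thus Assumption 1 holds at every energy level. For any $r$ and any bounded set of initial states, the law (5) with $h_n=t^*/\sqrt n$ and sufficiently small $t^*$ brings the whole chain asymptotically to rest.

## 7 Discussion

For the two classes studied here, the partition decides whether the driftless controller converges. Under Assumption 1, the time horizon can be infinite while the total control action on the energy, which is of order $\sum h_n^2$, is too small to reach the target. Replacing $1/n$ by $1/\sqrt n$, with a small enough first interval, removes this obstruction.

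The results have limitations. The bound $\bar h$ depends on the system and is not explicit, because Lemma 2 uses compactness. Theorem 2 gives no lower bound on the residual error, which may be too small to see in a simulation. It also does not decide whether a particular initial state lies in the exceptional null set. Three questions remain open.

- *Nonmonotone partitions.* Lemma 1 and Theorem 3 use monotonicity to sum the errors caused by changing the interval length. We have not characterized successful partitions whose lengths oscillate.
- *Repeated imaginary zeros.* These are allowed in Theorem 1 but excluded from Theorem 3.
- *Dimension and exponent.* Theorem 4 realizes the exponent $p$ with $3p+3$ states. The smallest dimension that suffices is not determined here.
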